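\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Lin}{\mathcal{L}^{in}}
\newcommand{\Lout}{\mathcal{L}^{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{FO-BLO and UFO-BLO: Short Proofs of\\ Divergence and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In bilevel optimization (BLO), an outer objective is evaluated at the end of $r$ steps of inner gradient descent. First-order BLO (FO-BLO) saves memory by ignoring the Jacobian of these steps, and unbiased first-order BLO (UFO-BLO) corrects the resulting error at random. Likhosherstov, Song, Choromanski, Davis and Weller separated the two methods: under the same smoothness assumptions, UFO-BLO reaches arbitrarily small expected squared gradients, whereas those of FO-BLO can stay above any prescribed level. We give short, self-contained proofs of both halves of this result, each with a weaker condition on the step sizes. The main simplification is in the divergence proof. We choose an inner loss whose gradient step is $x \mapsto \sqrt{1+x^2}$. The whole inner loop is then $x \mapsto \sqrt{r+x^2}$, and FO-BLO moves in one direction forever, eventually climbing a convex objective. The example has one task, and its analysis needs no probability and no case distinctions.
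\end{abstract}

\section{Introduction}

Bilevel optimization (BLO) tunes parameters whose quality is measured only after a second optimizer has run. A standard instance is model-agnostic meta-learning (MAML) \cite{maml}, which learns a starting point for $r$ steps of gradient descent (GD). Back-propagation through these steps takes memory proportional to $r$. First-order BLO (FO-BLO) avoids this cost by treating the Jacobian of the inner loop as the identity.

Likhosherstov et al.\ \cite{ufo} introduced a randomized correction, unbiased first-order BLO (UFO-BLO). Their main result has two halves: UFO-BLO converges \cite[Theorem 4]{ufo}, and FO-BLO can fail to converge under the same assumptions \cite[Theorem 5]{ufo}. Their proof of the first half unrolls the inner loop forwards and backwards. Their proof of the second half is the longer one. It builds two competing tasks and shows, over several pages, that the random iterates of FO-BLO converge in mean square to a non-stationary point.

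We observe that the iterates do not have to converge anywhere. If the inner loop always ends in a region where the outer loss increases, then FO-BLO always moves left. If the inner loop also reverses orientation on the negative half-line, then moving left eventually means moving uphill. The map $x \mapsto \sqrt{1+x^2}$ has both properties, is a gradient step for a convex loss, and can be iterated in closed form. Our contributions are as follows:
\begin{itemize}[noitemsep]
    \item We derive the convergence of UFO-BLO from one composition rule and one telescoping sum. Square-summability of the step sizes, assumed in \cite{ufo}, is not needed (Theorem \ref{th:conv}).
    \item We prove the divergence of FO-BLO by a direct calculation. The same pair of losses works for every inner-loop length, batch size, starting point and non-summable step sequence, and the objective itself tends to infinity (Theorem \ref{th:counter}).
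    \item As a supplement, we give a short proof of divergence when the inner and outer losses must coincide. It also covers the stricter assumptions of the revised paper \cite{ufom} (Theorem \ref{th:equal}).
\end{itemize}

\section{Preliminaries}

We recall the problem and the two methods in the notation of \cite{ufo}. Throughout, $\N = \{1,2,\dots\}$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\subsection{The bilevel problem}

Tasks $\T$ are drawn from a distribution $p(\T)$ on a nonempty set $\Omega_\T$. There are two losses $\Lin, \Lout : \R^p \times \Omega_\T \to \R$, understood to be measurable. Given $\alpha > 0$ and $r \in \N$, the inner step and the inner loop are
\begin{equation*}
    S_\T(\phi) = \phi - \alpha \nabla \Lin(\phi,\T), \qquad U(\cdot,\T) = \underbrace{S_\T \circ \dots \circ S_\T}_{r \text{ times}} .
\end{equation*}
The objective to be minimized is
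\begin{equation*}
    \M(\theta) = \E_{p(\T)} \left[ F_\T(\theta) \right], \qquad F_\T(\theta) = \Lout(U(\theta,\T),\T).
\end{equation*}
The outer loop starts at a fixed $\theta_0 \in \R^p$ and uses a batch size $v \in \N$ and step sizes $\gamma_k > 0$:
\begin{equation} \label{eq:outer}
    \theta_k = \theta_{k-1} - \gamma_k \overline{\Gr}_k, \qquad \overline{\Gr}_k = \frac{1}{v} \sum_{w=1}^v \Gr_{k,w}, \qquad k \in \N .
\end{equation}
Here $\Gr_{k,w}$ is a gradient estimate for a task $\T_{k,w}$, and these tasks are i.i.d.\ with law $p(\T)$. The basic step-size condition of \cite{ufo} is
\begin{equation} \label{eq:step}
    \sum_{k=1}^\infty \gamma_k = \infty, \qquad \lim_{k \to \infty} \gamma_k = 0 .
\end{equation}

\subsection{First-order and unbiased first-order gradients}

Define
\begin{equation*}
    \Gr_{FO}(\theta,\T) = \nabla_\phi \Lout(\phi,\T) \big|_{\phi = U(\theta,\T)}, \qquad
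    \Gr_{UFO}(\theta,\T,\xi) = \Bigl(1 - \frac{\xi}{q}\Bigr) \Gr_{FO}(\theta,\T) + \frac{\xi}{q} \nabla F_\T(\theta),
\end{equation*}
where $q \in (0,1]$ and $\xi \in \{0,1\}$. \emph{FO-BLO} is (\ref{eq:outer}) with $\Gr_{k,w} = \Gr_{FO}(\theta_{k-1},\T_{k,w})$. \emph{UFO-BLO} is (\ref{eq:outer}) with $\Gr_{k,w} = \Gr_{UFO}(\theta_{k-1},\T_{k,w},\xi_{k,w})$, where the $\xi_{k,w}$ are i.i.d.\ $\mathrm{Bernoulli}(q)$ variables independent of the tasks.

\section{Convergence results} \label{sec:theory}

We first state the hypotheses, which are Assumptions 2 and 3 of \cite{ufo}.

\begin{assumption}[Smoothness of the losses] \label{as:smooth}
Both losses are twice differentiable in $\phi$. For some $L_1, L_2, L_3 > 0$ and all $\T, \phi, \psi$,
\begin{gather*}
    \|\nabla \Lout(\phi,\T)\| \le L_1, \qquad \|\nabla^2 \Lin(\phi,\T)\| \le L_2, \qquad \|\nabla^2 \Lout(\phi,\T)\| \le L_2, \\
    \|\nabla^2 \Lin(\phi,\T) - \nabla^2 \Lin(\psi,\T)\| \le L_3 \|\phi - \psi\| .
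\end{gather*}
\end{assumption}

\begin{assumption}[Regularity of the objective] \label{as:reg}
$\M$ is well defined and differentiable, $\nabla \M(\theta) = \E_{p(\T)}[\nabla F_\T(\theta)]$ for all $\theta$, and $\M^* = \inf_\theta \M(\theta) > -\infty$.
\end{assumption}

The next two theorems contain Theorems 4 and 5 of \cite{ufo}, respectively. All proofs are in Appendix \ref{sec:proofs}.

\begin{theorem}[Convergence of UFO-BLO] \label{th:conv}
Fix $p, r, v \in \N$, $\alpha > 0$, $q \in (0,1]$, $\theta_0 \in \R^p$ and a problem satisfying Assumptions \ref{as:smooth} and \ref{as:reg}. The iterates of UFO-BLO have the following properties.
\begin{enumerate}
    \item Under (\ref{eq:step}), $\liminf_{k \to \infty} \E \|\nabla \M(\theta_k)\|^2 = 0$.
    \item For $\gamma_k = k^{-1/2}$, we have $\min_{0 \le u < k} \E \|\nabla \M(\theta_u)\|^2 = O(k^{-1/2} \log k)$, which is $o(k^{-1/2+\epsilon})$ for every $\epsilon > 0$.
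\end{enumerate}
\end{theorem}

\begin{theorem}[Divergence of FO-BLO] \label{th:counter}
Fix $p \in \N$ and $\alpha, D > 0$. There is a single task with convex losses $\Lin, \Lout$ such that, for every $r \in \N$, Assumptions \ref{as:smooth} and \ref{as:reg} hold and the following is true. For all $v \in \N$, $\theta_0 \in \R^p$ and $\gamma_k > 0$ with $\sum_k \gamma_k = \infty$, the iterates of FO-BLO are deterministic and satisfy
\begin{equation*}
    \M(\theta_k) \to \infty, \qquad \|\nabla \M(\theta_k)\|^2 \to 2D .
\end{equation*}
In particular, $\liminf_{k \to \infty} \E \|\nabla \M(\theta_k)\|^2 > D$.
\end{theorem}

The inner loss that we use for Theorem \ref{th:counter} has an unbounded gradient and no lower bound, both of which the assumptions allow. The example in \cite{ufo} has some features that its theorem does not ask for: the two losses are equal and nonnegative, and $\alpha L_2 < 1$. These features can also be obtained by a short argument, if the problem is allowed to depend on $r$, $\theta_0$ and the step sizes, as it is in \cite[Theorem 5]{ufo}. Neither theorem above relies on this supplement.

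\begin{theorem}[Divergence with equal losses] \label{th:equal}
Fix $p, r, v \in \N$, $\alpha, D > 0$, $\theta_0 \in \R^p$ and a bounded sequence $\gamma_k > 0$. There is a two-task problem with convex, nonnegative losses $\Lin = \Lout$, satisfying Assumptions \ref{as:smooth} and \ref{as:reg} with $\alpha L_2 < 1$, on which FO-BLO has $\E \|\nabla \M(\theta_k)\|^2 \ge 2D$ for every $k \ge 0$.
\end{theorem}

The revised paper \cite{ufom} additionally requires $\nabla \Lin$ to be bounded. This holds in Theorem \ref{th:equal} because $\Lin = \Lout$. Hence Theorem \ref{th:equal} also gives \cite[Theorem 2]{ufom}, with the initialization map there taken to be $V(\theta,\T) = \theta$.

\section{Comparison to earlier proofs} \label{sec:comp}

Table \ref{tab:comp} lists the steps of the proofs in \cite{ufo} and what replaces them.

For divergence, the mechanism is different. With one task, the chain rule shows that every zero of $\Gr_{FO}$ is a stationary point of $\M$. An example in which FO-BLO settles at a wrong point therefore needs several tasks, and so has random iterates. Letting the iterates escape removes the second task and all of the stochastic analysis. It also removes the need to cut off quadratic losses in order to meet Assumption \ref{as:smooth}.

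For convergence, the principle is still the classical descent argument \cite{ghadimi,bottou}, and we claim no new idea there. The saving comes from not comparing inner trajectories and from bounding the gradient estimate pointwise.

\begin{table}[ht]
  \caption{Ingredients of the proofs in \cite{ufo} and of Theorems \ref{th:conv} and \ref{th:counter}.}
  \label{tab:comp}
  \centering
  \small
  \begin{tabular}{lll}
    \toprule
    Step & Proof in \cite{ufo} & This paper \\
    \midrule
    \multicolumn{3}{l}{\emph{Convergence of UFO-BLO}} \\
    Smoothness of $\M$ & Forward and backward recursions & Composition rule \\
    Size of the estimate & Another backward recursion & The same rule \\
    Mini-batches & Expansion of the second moment & Triangle inequality \\
    \midrule
    \multicolumn{3}{l}{\emph{Divergence of FO-BLO}} \\
    Problem & Two tasks, piecewise cubic losses & One task, built from $\sqrt{1+x^2}$ \\
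    Localization & Three cases, entrance-time bounds & Not needed \\
    Long-run behaviour & Mean-square stochastic recursion & Summing one inequality \\
    \bottomrule
  \end{tabular}
\end{table}

\section{Related work}

\textbf{Failure of approximate gradients.} Fallah, Mokhtari and Ozdaglar \cite{fallah} showed that first-order MAML with one inner step cannot in general reach arbitrary accuracy. For quadratic losses and several inner steps, Charles and Kone\v{c}n\'y \cite{charles} identified such methods with stochastic gradient methods on a surrogate loss. Quadratic outer losses do not satisfy the gradient bound in Assumption \ref{as:smooth}. Beikmohammadi, Khirirat and Magn\'usson \cite{beik} exhibited non-stationary fixed points of the one-step method in reinforcement learning. Shaban et al.\ \cite{shaban} gave a deterministic counterexample for truncated back-propagation, in a model where the outer loss also depends directly on the outer variable. We know of no proof of the full divergence statement other than those of \cite{ufo,ufom}, and of no earlier use of the example behind Theorem \ref{th:counter}. For Theorem \ref{th:equal} we take from \cite{ufo} the idea of two cut-off quadratics with an invariant interval. Our change is to position them so that the mean iterate never moves, which makes a convergence analysis unnecessary.

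\textbf{Convergence of stochastic gradient methods.} The telescoping argument for smooth nonconvex objectives appears in \cite{ghadimi} and \cite[Section 4.3]{bottou}, and is also used in \cite{ufo}. Dropping square-summability only requires reading the usual inequality more carefully. Smoothness estimates for MAML are given in \cite{fallah} for one inner step and in \cite{ji} for several, under other assumptions. Lemma \ref{lem:comp} is standard calculus, familiar from multilevel compositional optimization (see, e.g., \cite{zhang}).

\section{Conclusion}

We reproved the separation between UFO-BLO and FO-BLO from \cite{ufo}, with the same assumptions on the problem and weaker ones on the step sizes. UFO-BLO converges because it follows a bounded unbiased estimate of a Lipschitz gradient. FO-BLO can fail already on one task with convex losses, because the Jacobian that it discards can be negative.

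\appendix

\section{Proofs} \label{sec:proofs}

The three proofs are independent of one another and use no result from the papers cited above.

\subsection{Theorem \ref{th:conv}}

Call a differentiable map $f$ between Euclidean spaces \emph{$(b,\ell)$-regular} if its Jacobian $J_f$ has norm at most $b$ everywhere and is $\ell$-Lipschitz.

\begin{lemma} \label{lem:comp}
If $f$ is $(b,\ell)$-regular and $g$ is $(b',\ell')$-regular, then $f \circ g$ is $(bb', \, \ell b'^2 + b\ell')$-regular.
\end{lemma}

\begin{proof}
We have $J_{f \circ g} = (J_f \circ g) J_g$. The first factor is bounded by $b$ and is $\ell b'$-Lipschitz, because $g$ is $b'$-Lipschitz. The second is bounded by $b'$ and is $\ell'$-Lipschitz. Now use $PQ - P'Q' = (P - P')Q + P'(Q - Q')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
By Assumption \ref{as:smooth}, $\Lout(\cdot,\T)$ is $(L_1,L_2)$-regular and $S_\T$ is $(1 + \alpha L_2, \alpha L_3)$-regular. Applying Lemma \ref{lem:comp} $r$ times shows that $F_\T$ is $(B,L)$-regular, with $B \ge L_1$ and $L$ independent of $\T$. By Assumption \ref{as:reg}, $\nabla \M$ is then $L$-Lipschitz. Integrating it along the segment from $\theta_{k-1}$ to $\theta_k$ gives
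\begin{equation} \label{eq:descent}
    \M(\theta_k) \le \M(\theta_{k-1}) - \gamma_k \nabla \M(\theta_{k-1})^\top \overline{\Gr}_k + \frac{L}{2} \gamma_k^2 \|\overline{\Gr}_k\|^2 .
\end{equation}
Both $\Gr_{FO}$ and $\nabla F_\T$ have norm at most $B$, so $\|\overline{\Gr}_k\| \le 2B/q$. In particular each $\theta_k$ is bounded, and all terms in (\ref{eq:descent}) are integrable. The samples at step $k$ are independent of each other and of $\theta_{k-1}$, and $\E[\xi_{k,w}/q] = 1$. Hence $\E[\overline{\Gr}_k \mid \theta_{k-1}] = \nabla \M(\theta_{k-1})$.

Put $e_k = \E \|\nabla \M(\theta_k)\|^2$, $C = 2LB^2/q^2$ and $\Delta = \M(\theta_0) - \M^*$. Taking expectations in (\ref{eq:descent}) and summing yields
\begin{equation} \label{eq:sum}
    \sum_{u=1}^k \gamma_u (e_{u-1} - C\gamma_u) \le \Delta \qquad \text{for all } k \in \N .
\end{equation}

For part 1, suppose that $\liminf_k e_k > 0$. Since $\gamma_u \to 0$, the bracket in (\ref{eq:sum}) eventually exceeds a positive constant. Since $\sum_u \gamma_u = \infty$, the left side then tends to infinity, a contradiction.

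For part 2, we have $\sum_{u \le k} \gamma_u \ge \sqrt{k}$ and $\sum_{u \le k} \gamma_u^2 \le 1 + \log k$. So (\ref{eq:sum}) gives
\begin{equation*}
    \min_{0 \le u < k} e_u \le \frac{\Delta + C(1 + \log k)}{\sqrt{k}} . \qedhere
\end{equation*}
\end{proof}

\subsection{Theorem \ref{th:counter}}

\begin{proof}
The losses will depend only on the first coordinate, so we may take $p = 1$. Let $s(x) = \sqrt{1+x^2}$ and $c = \sqrt{2D}$, and consider the single task
\begin{equation*}
    \Lin(x) = \frac{1}{\alpha} \int_0^x \bigl(t - s(t)\bigr) \, dt, \qquad \Lout(x) = c \, s(x) .
\end{equation*}
Here $(\Lin)'' = (1 - s')/\alpha$, while $|s'| < 1$ and $0 < s'' = s^{-3} \le 1$. So both losses are convex, and Assumption \ref{as:smooth} holds with $L_1 = c$, $L_2 = \max(c, 2/\alpha)$ and $L_3 = 1/\alpha$.

The inner step is $x - \alpha (\Lin)'(x) = s(x)$, which is positive and adds $1$ to $x^2$. Therefore $U(x) = \sqrt{x^2 + r}$, and
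\begin{equation*}
    \M(x) = c \sqrt{x^2 + r + 1}, \qquad \Gr_{FO}(x) = c \, s'(U(x)) = c \sqrt{\frac{x^2 + r}{x^2 + r + 1}} \ge \frac{c}{\sqrt{2}} .
\end{equation*}
Assumption \ref{as:reg} holds because there is one task and $\M$ is smooth and positive. Whatever the batch size, $\theta_k = \theta_{k-1} - \gamma_k \Gr_{FO}(\theta_{k-1})$, so
\begin{equation*}
    \theta_k \le \theta_0 - \frac{c}{\sqrt{2}} \sum_{u=1}^k \gamma_u \to -\infty .
\end{equation*}
Hence $\M(\theta_k) \to \infty$ and $\M'(\theta_k)^2 = c^2 \theta_k^2 / (\theta_k^2 + r + 1) \to c^2 = 2D$.
\end{proof}

\subsection{Theorem \ref{th:equal}}

\begin{proof}
Again we may take $p = 1$, and after a translation $\theta_0 = 0$. Choose $0 < a_1 < a_2$ with $\alpha a_2 < 1$ and $a_2 \sup_k \gamma_k < 1$. Put $\lambda_i = (1 - \alpha a_i)^r$, so that $0 < \lambda_2 < \lambda_1 < 1$, and set
\begin{equation*}
    c = \frac{2\sqrt{2D}}{\lambda_1 - \lambda_2}, \qquad b_1 = -\frac{c}{a_1 \lambda_1}, \qquad b_2 = \frac{c}{a_2 \lambda_2}, \qquad I = [b_1,b_2] \ni 0 .
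\end{equation*}
Let $h(0) = h'(0) = 0$, where $h'' : \R \to [0,1]$ is Lipschitz, compactly supported and equal to $1$ on $[b_1 - b_2, \, b_2 - b_1]$. Take two equally likely tasks with
\begin{equation*}
    \Lin(x,\T_i) = \Lout(x,\T_i) = a_i h(x - b_i), \qquad i = 1,2 .
\end{equation*}
These losses are convex and nonnegative, and $h'$ is bounded. So both assumptions hold, with $L_2 = a_2 < 1/\alpha$.

On $I$, the $i$th loss has first derivative $a_i(x - b_i)$ and second derivative $a_i$. An inner step multiplies $x - b_i$ by $1 - \alpha a_i \in (0,1)$, and therefore stays in $I$. Thus, for $x \in I$,
\begin{equation*}
    g_i(x) := \Gr_{FO}(x,\T_i) = a_i \lambda_i (x - b_i), \qquad \M'(x) = \tfrac12 \bigl( \lambda_1 g_1(x) + \lambda_2 g_2(x) \bigr) .
\end{equation*}
Likewise, $x - \gamma_k g_i(x)$ lies between $x$ and $b_i$, since $0 < \gamma_k a_i \lambda_i < 1$. A mini-batch update is an average of such points, so $\theta_k \in I$ for all $k$.

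Because $g_1(0) = c$ and $g_2(0) = -c$, taking expectations in (\ref{eq:outer}) gives
\begin{equation*}
    \E \theta_k = \bigl( 1 - \tfrac12 \gamma_k (a_1 \lambda_1 + a_2 \lambda_2) \bigr) \E \theta_{k-1},
\end{equation*}
and hence $\E \theta_k = 0$ for all $k$. As $\M'$ is affine on $I$,
\begin{equation*}
    \E \bigl[ \M'(\theta_k)^2 \bigr] \ge \bigl( \E \M'(\theta_k) \bigr)^2 = \M'(0)^2 = \frac{c^2 (\lambda_1 - \lambda_2)^2}{4} = 2D . \qedhere
\end{equation*}
\end{proof}

\end{document}
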